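\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\bG}{\overline{\mathcal{G}}}
\newcommand{\bM}{\overline{\mathcal{M}}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Convergence Rate of the Filter for Multiple Timescale Systems with Coarse-Grain Correlated Noise}
\author{Claude}
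\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Beeson, Namachchivaya and Perkowski on slow-fast diffusions whose slow component is correlated with the observation noise.
At each fixed time, the slow marginal of the filter is within $O(\eps)$ of the averaged filter, in every $L^p$ and on test functions in $C^4_b$.
As in their work, the coefficients are bounded with sufficiently many bounded derivatives, the fast process satisfies uniform ellipticity and recurrence conditions, the initial law has all moments, and the independent part of the observation noise is nondegenerate.
We pair the filter error with an independent solution of the averaged equation whose noise is slightly amplified, and conclude by convexity.
No asymptotic expansion or backward doubly stochastic differential equation is needed, and fewer derivatives of the coefficients are used.
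\end{abstract}

\section{Introduction}

In this paper we give a new proof of the rate at which the filter of a correlated two timescale system approaches a filter of lower dimension.
The signal has a slow component in $\R^m$ and a fast component in $\R^n$, which solve the stochastic differential equations (SDEs)
\begin{equation}\label{eq:signal}
\begin{aligned}
dX^\eps_t &= b(X^\eps_t,Z^\eps_t)\,dt+\sigma(X^\eps_t,Z^\eps_t)\,dW_t,\\
dZ^\eps_t &= \frac1{\eps^2}f(X^\eps_t,Z^\eps_t)\,dt+\frac1\eps g(X^\eps_t,Z^\eps_t)\,dV_t,
\end{aligned}
\end{equation}
with $\eps\in(0,1)$. It is seen only through the $\R^d$-valued process
\begin{equation}\label{eq:obs}
dY^\eps_t=h(X^\eps_t,Z^\eps_t)\,dt+\alpha\,dW_t+\gamma\,dU_t,\qquad Y^\eps_0=0.
\end{equation}
Here $W,V,U$ are independent Brownian motions and $\alpha,\gamma$ are constant matrices.
Let $\pi^{\eps,x}_t$ be the law of $X^\eps_t$ given the observations up to time $t$.
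Computing it requires the solution of an equation on $\R^m\times\R^n$.
If the fast motion is ergodic, one can average the coefficients of that equation and drive the result with the same observations.
This gives the averaged filter $\pi^0$ on $\R^m$, and one would like to know how much accuracy is lost.

Convergence of the filter has been established in a number of settings.
Periodic coefficients are treated through a dual equation in \cite{BB86,Ich04}, and a two dimensional signal through a time change in \cite{PSN10}.
The argument of \cite{KLS97} rests on convergence in total variation, while \cite{Qia19} considers correlated L\'evy noise.
Kushner \cite[Chapter 6]{Kus90} applies weak convergence methods to the equations for the unnormalized filters.
His approach is extended to correlated noise and an intermediate timescale in \cite{BNP20a}.

The rate $\eps$ was obtained for $\alpha=0$ by Imkeller et al.\ \cite{Imk13}, and for general $\alpha$ by Beeson, Namachchivaya and Perkowski \cite{BNP20b}.
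These are the works closest to ours, and we know of no other proof of the rate in the correlated case.
Both pass to the backward stochastic partial differential equation (SPDE) dual to the Zakai equation, and expand its solution into an averaged term, a corrector and a remainder.
Each of the three needs its own regularity statement, and the last two are estimated with the backward doubly stochastic differential equations of \cite{PP94}.
We prove the same bounds with less regularity of the coefficients.

\begin{theorem*}[Main Result]
Suppose that the coefficients are in $C^{5,3}_b$, the fast process satisfies \ref{Hf} and \ref{Hg}, $\gamma\gamma^*\succ0$, and the initial law has all moments (see Theorem \ref{thm:main}).
Given $p\ge1$ and $T\ge0$, there is a constant $C$ such that for all $\eps\in(0,1)$ and $\varphi\in C^4_b(\R^m)$,
\[
\E_\Q\big|\pi^{\eps,x}_T(\varphi)-\pi^0_T(\varphi)\big|^p\le C\eps^p|\varphi|_{4,\infty}^p,
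\qquad
\E_\Q\,\mathsf d(\pi^{\eps,x}_T,\pi^0_T)\le C\eps,
\]
where $\mathsf d$ is a fixed metric for the weak convergence of probability measures on $\R^m$.
\end{theorem*}

The difference $\Delta_t$ of the two unnormalized filters solves the averaged Zakai equation with two forcing terms, and the proof has two steps.
First, one application of the Zakai equation shows that the forcing is of order $\eps$.
Second, we show that small forcing gives a small solution.
Correlation is the obstacle here, because the noise term of the Zakai equation then differentiates the test function.
We remove it by differentiating $\E[\Delta_t(v_{T-t})^p]$ in $t$, where $v$ solves the averaged equation with an \emph{independent} noise multiplied by a constant $\lambda>1$.
The drift operators cancel, and the extra quadratic variation of $v$ absorbs the term that contains the derivative.

Several ingredients come from earlier work.
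The difference $\Delta$ is the object studied in \cite{Kus90,BNP20a}.
From \cite{Imk13,BNP20b} we take the way a factor $\eps$ is extracted from a stochastic integral of the fast semigroup, the passage to normalized filters, and the construction of the metric.
The strict inequality $\alpha^*\alpha\prec I$ is also combined with Young's inequality in the remainder estimate of \cite{BNP20b}.
Running two independent processes in opposite time directions is the classical duality method \cite[Section 4.4]{EK86}, and comparing their diffusion coefficients under a convex function is in the spirit of \cite{Haj85,KMP06}.
What we add is the amplified test process as a means of proving stability of the Zakai equation.

Apart from textbook stochastic calculus, we quote two results: a solvability theorem for linear SPDEs, and the bounds of Pardoux and Veretennikov on the fast transition density.
Neither involves $\eps$ or a filter, and the proof in \cite{BNP20b} relies on versions of both.

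Section \ref{sec:problem} defines the filters and states the theorem in full.
The process $v$ is constructed in Section \ref{sec:test}, two preliminary estimates are given in Section \ref{sec:prelim}, and the two steps above are carried out in Section \ref{sec:main}.

\section{Problem Statement}\label{sec:problem}

Let $(W,V,U)$ be a standard Brownian motion on $(\Omega,\mathcal F,(\mathcal F_t),\Q)$, and fix a horizon $T$.
We drop the superscript $\eps$ from the solution $(X,Z,Y)$ of Eqs.\ \ref{eq:signal} and \ref{eq:obs}.
The initial condition is $\mathcal F_0$-measurable, and $(\mY_t)$ is the completed filtration of $Y$.

As in \cite{BNP20b}, we assume $\gamma\gamma^*\succ0$.
We multiply $Y,h,\alpha,\gamma$ by the inverse Cholesky factor of $\alpha\alpha^*+\gamma\gamma^*$.
This does not change $(\mY_t)$, and it gives $\alpha\alpha^*+\gamma\gamma^*=I$.
The operator norm of $\alpha$ is then less than one, so we can fix
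\begin{equation}\label{eq:lambda}
\lambda>1\qquad\text{with}\qquad\lambda^2\alpha^*\alpha\preceq I.
\end{equation}
With $a=\sigma\sigma^*$, the slow generator, the fast generator and the $\R^d$-valued observation operator are
\[
\mG_S\theta=b\cdot\nabla_x\theta+\tfrac12\tr(a\nabla_x^2\theta),\qquad
\mG_F\theta=f\cdot\nabla_z\theta+\tfrac12\tr(gg^*\nabla_z^2\theta),\qquad
\mM\theta=h\theta+\alpha\sigma^*\nabla_x\theta.
\]

\subsection{The Averaged Coefficients}

For fixed $x$, let $Z^{x,z}$ be the diffusion with generator $\mG_F$ started at $z$.
Under the assumptions below it has a unique invariant law $\mu_\infty(dz;x)$, and we write $\bar c(x)=\int c(x,z)\,\mu_\infty(dz;x)$.
The averaged operators act on functions of $x$ by
\[
\bG\phi=\bar b\cdot\nabla\phi+\tfrac12\tr(\bar a\nabla^2\phi),\qquad
\bM\phi=\bar h\phi+\alpha\bar\sigma^*\nabla\phi.
\]
Jensen's inequality gives $\bar a\succeq\bar\sigma\bar\sigma^*$.
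The averaged filter $\pi^0$ is built from these coefficients in Section \ref{sec:zakai}.

\subsection{Notation and Main Theorem}

The recurrence and ellipticity assumptions are that, for some positive constants $C_0,\kappa,R,\Lambda$,
\begin{align}
\sup_x f(x,z)\cdot z&\le-C_0|z|^\kappa\quad\text{for }|z|>R,\tag{$H_f$}\label{Hf}\\
\Lambda^{-1}I\preceq gg^*(x,z)&\preceq\Lambda I\quad\text{for all }(x,z).\tag{$H_g$}\label{Hg}
\end{align}
A function is in $C^{k,l}_b$ if its derivatives $\partial_x^i\partial_z^j$ with $|i|\le k$ and $|j|\le l$ are continuous and bounded.
Put $\wt x=(1+|x|^2)^{1/2}$, and for $\phi\in C^k(\R^m)$ let
\[
|\phi|_{k,\infty}=\sum_{|j|\le k}\sup_x|\partial^j\phi(x)|,\qquad
[\phi]_k=\sum_{|j|\le k}\sup_x\frac{|\partial^j\phi(x)|}{\wt x}.
\]
We write $\eta_r$ for the standard mollifier supported in the ball of radius $r$.
Constants hidden in $\lesssim$ may depend on the model, on $T$ and on exponents, but not on $\eps$, on time variables or on test functions.

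\begin{theorem}\label{thm:main}
Assume \ref{Hf}, \ref{Hg}, $\gamma\gamma^*\succ0$ and $b,\sigma,f,g,h\in C^{5,3}_b$.
Let $(X_0,Z_0)$ have moments of all orders (bounded in $\eps$, if its law depends on $\eps$).
Then for all $p\ge1$, $T\ge0$ and $\varphi\in C^4_b(\R^m)$,
\begin{equation}\label{eq:main}
\E_\Q\big|\pi^{\eps,x}_T(\varphi)-\pi^0_T(\varphi)\big|^p\lesssim\eps^p|\varphi|_{4,\infty}^p.
\end{equation}
Moreover, the weak topology on probability measures on $\R^m$ is generated by a metric $\mathsf d$ for which $\E_\Q\,\mathsf d(\pi^{\eps,x}_T,\pi^0_T)\lesssim\eps$ for every $T\ge0$.
\end{theorem}

These assumptions are in force from now on. The proof is completed in Section \ref{sec:final}.

\begin{remark}
The theorem of \cite{BNP20b} assumes $f,g,\sigma,h\in C^{8,4}_b$ and $b\in C^{7,4}_b$, and is therefore contained in Theorem \ref{thm:main}.
Neither theorem requires ellipticity of $a$ or $\bar a$.
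\end{remark}

\subsection{Change of Probability Measure and the Zakai Equations}\label{sec:zakai}

Define a probability measure $\PP$ on $\mathcal F_T$ by $d\Q=D_T\,d\PP$, where
\[
D_t=\exp\Big(\int_0^th(X_s,Z_s)\cdot dY_s-\frac12\int_0^t|h(X_s,Z_s)|^2ds\Big).
\]
The symbols $\E$ and $\|\cdot\|_p$ denote the expectation and the $L^p$ norm under $\PP$.
By Girsanov's theorem, $Y$, $V$ and $\overline W=W+\int_0^\cdot\alpha^*h(X_s,Z_s)\,ds$ are Brownian motions under $\PP$.
The pair $(V,\overline W-\alpha^*Y)$ is independent of $Y$, and the initial law is unchanged.

The averaged filter is defined as in \cite{BNP20b}.
With a further independent Brownian motion $\widehat W$, let $\bar X$ solve
\[
d\bar X_t=(\bar b-\bar\sigma\alpha^*\bar h)(\bar X_t)\,dt+\bar\sigma(\bar X_t)\,d\overline W_t+(\bar a-\bar\sigma\bar\sigma^*)^{1/2}(\bar X_t)\,d\widehat W_t,\qquad\bar X_0=X_0.
\]
The averaged coefficients are in $C^5_b$ by Lemma \ref{lem:fast} below, so the square root is Lipschitz \cite[Lemma 2.3.3]{Str08}.
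Define $\bar D$ like $D$, with $\bar h(\bar X_s)$ in place of $h(X_s,Z_s)$.
The unnormalized filters are the random measures
\begin{equation}\label{eq:rho}
\rho^\eps_t(\theta)=\E[\theta(X_t,Z_t)D_t\mid\mY_T],\qquad
\rho^0_t(\phi)=\E[\phi(\bar X_t)\bar D_t\mid\mY_T].
\end{equation}
Conditioning on $\mY_t$ gives the same result, because the later increments of $Y$ are independent of $\mathcal F_t$.
We regard a function of $x$ also as a function of $(x,z)$.
Then $\pi^{\eps,x}_t(\phi)=\rho^\eps_t(\phi)/\rho^\eps_t(1)$ by the Kallianpur--Striebel formula, and $\pi^0_t(\phi)=\rho^0_t(\phi)/\rho^0_t(1)$ by definition.

Apply It\^o's formula to the products in Eq.\ \ref{eq:rho} and condition on $\mY_T$.
The integrals against $V$, $\widehat W$ and $\overline W-\alpha^*Y$ drop out, and we get the Zakai equations (see \cite[Chapter 3]{BC09})
\begin{align}
d\rho^\eps_t(\theta_t)&=\rho^\eps_t\big((\partial_t+\eps^{-2}\mG_F+\mG_S)\theta_t\big)\,dt+\rho^\eps_t(\mM\theta_t)\cdot dY_t,\label{eq:zakai}\\
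d\rho^0_t(\phi)&=\rho^0_t(\bG\phi)\,dt+\rho^0_t(\bM\phi)\cdot dY_t.\label{eq:zakai0}
\end{align}
For fixed $\eps$ all the processes have moments of every order.
These equations therefore hold for all $\theta$ of class $C^1$ in time and $C^2$ in space, and all $\phi\in C^2$, that grow at most polynomially together with those derivatives.

\section{An Independent Test Process}\label{sec:test}

Let $\beta$ be a $d$-dimensional Brownian motion on a separate probability space, and extend $\PP$ and $\E$ to the product space.
The filter error will be tested against the solution of
\begin{equation}\label{eq:v}
dv_s=\bG v_s\,ds+\lambda\,\bM v_s\cdot d\beta_s,\qquad v_0=\varphi,
\end{equation}
which involves neither $\eps$ nor $Y$.
We obtain it from the following special case of \cite[Theorem 2.1]{GGK15}, a result that goes back to Krylov and Rozovskii.
Here $W^k_r$ is the usual Sobolev space on $\R^m$.

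\begin{proposition}[Gerencs\'er, Gy\"ongy and Krylov]\label{prop:ggk}
Let $Lw=\frac12\tr(A_2\nabla^2w)+A_1\cdot\nabla w+A_0w$ have coefficients in $C^4_b$, and let the $\R^d$-valued operator $Mw=S_1\nabla w+S_0w$ have coefficients in $C^5_b$.
Suppose that $A_2\succeq S_1^*S_1$, $r\ge2$ and $w_0\in W^4_r$.
Then $dw_s=Lw_s\,ds+Mw_s\cdot d\beta_s$ has an adapted solution on $[0,T]$, in the sense of distributions, starting from $w_0$.
It is weakly continuous in $W^4_r$ and strongly continuous in $W^3_r$, and $\E\sup_{s\le T}\|w_s\|_{W^4_r}^q\lesssim\|w_0\|_{W^4_r}^q$ for every $q>0$.
\end{proposition}

\begin{lemma}\label{lem:v}
For $\varphi\in C^4_b$ there is a $C^3$-valued process $v$, adapted to $\beta$ and continuous in the norm $[\,\cdot\,]_2$, such that $v_0=\varphi$ and
\begin{equation}\label{eq:vbound}
\E\sup_{s\le T}[v_s]_3^q\lesssim|\varphi|_{4,\infty}^q\qquad\text{for every }q>0.
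\end{equation}
For every signed measure $\nu$ with $\int\wt x\,|\nu|(dx)<\infty$, it satisfies
\begin{equation}\label{eq:vweak}
d\nu(v_s)=\nu(\bG v_s)\,ds+\lambda\,\nu(\bM v_s)\cdot d\beta_s.
\end{equation}
\end{lemma}

\begin{proof}
Substitute $v=\wt xw$ in Eq.\ \ref{eq:v}.
All derivatives of $\wt x$ of positive order are bounded, so the equation for $w$ has coefficients in $C^5_b$.
Its leading coefficients are $A_2=\bar a$ and $S_1=\lambda\alpha\bar\sigma^*$, and Eq.\ \ref{eq:lambda} gives $S_1^*S_1\preceq\bar\sigma\bar\sigma^*\preceq\bar a$.
For $r=m+1$ we have $\|\varphi/\wt x\|_{W^4_r}\lesssim|\varphi|_{4,\infty}$, and $W^{k+1}_r$ embeds in $C^k_b$.
Proposition \ref{prop:ggk} thus gives $v$, its continuity and Eq.\ \ref{eq:vbound}.
It also gives Eq.\ \ref{eq:vweak} when $\nu$ has a smooth compactly supported density.
For general $\nu$, apply this case to $(1_{\{|x|\le j\}}\nu)*\eta_{1/j}$ and let $j\to\infty$, using Eq.\ \ref{eq:vbound} and dominated convergence.
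\end{proof}

\section{Preliminary Estimates}\label{sec:prelim}

\subsection{Estimates on SDE Solutions}

For the fast process we need only moments integrated in time.

\begin{lemma}\label{lem:mom}
For every $q\ge1$,
\[
\sup_{t\le T}\E\big[|X_t|^q+|\bar X_t|^q+D_t^q+D_t^{-q}+\bar D_t^q\big]+\int_0^T\E|Z_t|^q\,dt\lesssim1.
\]
\end{lemma}

\begin{proof}
The supremum is bounded because $b,\sigma,h$ are bounded.
By \ref{Hf}, $f\cdot z\to-\infty$ uniformly in $x$ as $|z|\to\infty$. Hence
\[
\mG_F|z|^{q+2}\le(q+2)|z|^q(f\cdot z+C)\le C'-|z|^q.
\]
It\^o's formula now gives $\int_0^T\E|Z_t|^q\,dt\le C'T+\eps^2\,\E|Z_0|^{q+2}$.
\end{proof}

\subsection{Estimates with the Fast Semigroup}

The next statement collects the bounds we use from \cite[Proposition 3, Theorems 1 and 2]{PV03}.

\begin{proposition}[Pardoux and Veretennikov]\label{prop:pv}
Assume \ref{Hf}, \ref{Hg} and $f,g\in C^{5,3}_b$.
Then $Z^{x,z}$ has a transition density $P_r(z,z';x)$ and a unique invariant density $P_\infty(z';x)$, both five times continuously differentiable in $x$.
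For every $N>0$ there are $C,q_0>0$ such that for $|j|\le5$, $r\ge1$ and all $x,z,z'$,
\[
|\partial_x^jP_\infty(z';x)|\le\frac C{\wt{z'}^N},\qquad
|\partial_x^jP_r(z,z';x)-\partial_x^jP_\infty(z';x)|\le\frac{C\wt z^{q_0}}{(1+r)^N\wt{z'}^N}.
\]
\end{proposition}

We fix $q_0\ge1$ corresponding to $N=n+1$.

\begin{lemma}\label{lem:fast}
Let $c$ be an entry of $b,a,\sigma$ or $h$, and put $u_r(x,z)=\E\,c(x,Z^{x,z}_r)-\bar c(x)$.
Then $\bar c\in C^5_b$.
The function $u$ is $C^1$ in $r$ and $C^2$ in $(x,z)$, with bounded derivatives on bounded time intervals, and
\[
\partial_ru=\mG_Fu,\qquad u_0=c-\bar c,\qquad
\sum_{|j|\le2}|\partial_x^ju_r(x,z)|\lesssim\frac{\wt z^{q_0}}{(1+r)^2}\quad\text{for all }r\ge0.
\]
\end{lemma}

\begin{proof}
The first bound of Proposition \ref{prop:pv} lets us differentiate $\bar c=\int cP_\infty\,dz'$ under the integral, so $\bar c\in C^5_b$.
The pair $(x,Z^{x,z})$ solves an SDE with $C^3_b$ coefficients, and $c-\bar c\in C^3_b$.
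The regularity of $u$ and the equation for it are therefore Kolmogorov's classical theorem \cite[Chapter 5]{Fri75}.
This also gives the estimate for $r\le1$.
For $r\ge1$, differentiate $u_r=\int c\,(P_r-P_\infty)\,dz'$ and use the second bound of Proposition \ref{prop:pv}.
\end{proof}

\section{Main Analysis}\label{sec:main}

For a function $\phi$ of $x$ alone, let $\Delta_t(\phi)=\rho^\eps_t(\phi)-\rho^0_t(\phi)$.
Then $\Delta_0=0$, and subtracting Eq.\ \ref{eq:zakai0} from Eq.\ \ref{eq:zakai} gives
\begin{equation}\label{eq:delta}
d\Delta_t(\phi)=\big(\Delta_t(\bG\phi)+A_t(\phi)\big)\,dt+\big(\Delta_t(\bM\phi)+B_t(\phi)\big)\cdot dY_t,
\end{equation}
with the forcing terms
\[
A_t(\phi)=\rho^\eps_t\big((\mG_S-\bG)\phi\big),\qquad B_t(\phi)=\rho^\eps_t\big((\mM-\bM)\phi\big).
\]

\subsection{Moment Estimates for the Forcing Terms}

\begin{lemma}\label{lem:forcing}
For $p\ge2$ there is a deterministic function $\delta=\delta_\eps\ge0$ with $\int_0^T\delta(t)^2\,dt\lesssim\eps^2$ such that
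\[
\|A_t(\phi)\|_p+\|B_t(\phi)\|_p\lesssim\delta(t)\,[\phi]_3
\]
for all $t\le T$ and all $\phi\in C^3$ with $[\phi]_3<\infty$.
\end{lemma}

\begin{proof}
Set
\[
k(t)=(1+t/\eps^2)^{-2},\qquad
\ell(t)=\big\|\rho^\eps_t(\wt x\wt z^{q_0})\big\|_p,\qquad
J(t)=\Big(\int_0^tk(t-s)\ell(s)^2\,ds\Big)^{1/2},
\]
and let $\delta=k+J+\eps\ell$.
Eq.\ \ref{eq:rho}, the inequalities of Jensen and H\"older, and Lemma \ref{lem:mom} give $\int_0^T\ell^p\,dt\lesssim1$, and so $\int_0^T\ell^2\,dt\lesssim1$.
Since $k\le1$ and $\int_0^\infty k\,dt=\eps^2$, it follows that $\int_0^T\delta^2\,dt\lesssim\eps^2$.

Both forcing terms are linear combinations of terms $\rho^\eps_t((c-\bar c)\chi)$, with $c$ as in Lemma \ref{lem:fast} and $\chi=\partial^j\phi$, $|j|\le2$.
It is therefore enough to show that
\begin{equation}\label{eq:centered}
\big\|\rho^\eps_t\big((c-\bar c)\chi\big)\big\|_p\lesssim\delta(t)\,[\chi]_1\qquad\text{for }\chi\in C^1(\R^m).
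\end{equation}

Suppose first that $\chi\in C^2$ and $[\chi]_2<\infty$.
Fix $t$ and put $\theta_s(x,z)=\chi(x)\,u_{(t-s)/\eps^2}(x,z)$ for $s\le t$.
Because $\mG_F$ differentiates only in $z$, we have $(\partial_s+\eps^{-2}\mG_F)\theta_s=0$.
Eq.\ \ref{eq:zakai} becomes
\[
\rho^\eps_t\big((c-\bar c)\chi\big)=\rho^\eps_0(\theta_0)+\int_0^t\rho^\eps_s(\mG_S\theta_s)\,ds+\int_0^t\rho^\eps_s(\mM\theta_s)\cdot dY_s.
\]
By Lemma \ref{lem:fast}, $|\partial_x^j\theta_s|\lesssim[\chi]_{|j|}\,k(t-s)\wt x\wt z^{q_0}$ for $|j|\le2$.
The Burkholder--Davis--Gundy and Minkowski inequalities then give
\begin{equation}\label{eq:smooth}
\begin{aligned}
\big\|\rho^\eps_t\big((c-\bar c)\chi\big)\big\|_p
&\lesssim[\chi]_0\,k(t)+[\chi]_2\int_0^tk(t-s)\ell(s)\,ds+[\chi]_1\Big(\int_0^tk(t-s)^2\ell(s)^2\,ds\Big)^{1/2}\\
&\le\big([\chi]_1+\eps[\chi]_2\big)\big(k(t)+J(t)\big).
\end{aligned}
\end{equation}
In the last step, the first integral is at most $\eps J(t)$ by the Cauchy--Schwarz inequality.

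For $\chi\in C^1$, the function $\chi^\eps=\chi*\eta_\eps$ satisfies
\[
[\chi^\eps]_1+\eps[\chi^\eps]_2\lesssim[\chi]_1,\qquad[\chi-\chi^\eps]_0\lesssim\eps[\chi]_1,
\]
since $\wt{x+y}\le2\wt x$ for $|y|\le1$.
Apply Eq.\ \ref{eq:smooth} to $\chi^\eps$.
The contribution of $\chi-\chi^\eps$ is at most a constant times $\eps\ell(t)[\chi]_1$, and Eq.\ \ref{eq:centered} follows.
\end{proof}

\subsection{Estimates of the Filter Error}\label{sec:final}

\begin{lemma}\label{lem:error}
For $p\ge1$ and $\varphi\in C^4_b$, we have $\|\Delta_T(\varphi)\|_p\lesssim\eps|\varphi|_{4,\infty}$.
\end{lemma}

\begin{proof}
We may assume that $p$ is an even integer and that $|\varphi|_{4,\infty}=1$.
Take $v$ from Lemma \ref{lem:v}, and for $t,s\in[0,T]$ write
\[
\xi=\Delta_t(v_s),\qquad\zeta=\Delta_t(\bM v_s),\qquad F(t,s)=\E[\xi^p].
\]
Since $\beta$ is independent of $Y$, we can freeze $\phi=v_s$ in Eq.\ \ref{eq:delta} and apply It\^o's formula in $t$.
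Likewise, we can freeze $\nu=\Delta_t$ in Eq.\ \ref{eq:vweak} and apply It\^o's formula in $s$.
Taking expectations gives
\begin{align*}
\partial_tF&=p\,\E\big[\xi^{p-1}\big(\Delta_t(\bG v_s)+A_t(v_s)\big)\big]+\tbinom p2\,\E\big[\xi^{p-2}\,|\zeta+B_t(v_s)|^2\big],\\
\partial_sF&=p\,\E\big[\xi^{p-1}\Delta_t(\bG v_s)\big]+\tbinom p2\,\E\big[\xi^{p-2}\,\lambda^2|\zeta|^2\big].
\end{align*}
To justify these identities, note that Eq.\ \ref{eq:rho} gives $\xi=\E[v_s(X_t)D_t-v_s(\bar X_t)\bar D_t\mid\mY_T,\beta]$.
The variable being conditioned is almost surely continuous in $(t,s)$.
It is bounded in every $L^q$, uniformly in $(t,s)$, by Lemmas \ref{lem:v} and \ref{lem:mom}.
Hence $(t,s)\mapsto\xi$ is continuous in every $L^q$ with $q<\infty$.
The same argument applies to $\zeta$, $\Delta_t(\bG v_s)$, $A_t(v_s)$ and $B_t(v_s)$, which involve at most two derivatives of $v_s$.
So the stochastic integrals have mean zero, the right sides above are jointly continuous, and $F\in C^1([0,T]^2)$.

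Let $G(t)=F(t,T-t)$, so that $G(0)=0$ and $G(T)=\|\Delta_T(\varphi)\|_p^p$.
In $G'=\partial_tF-\partial_sF$ the terms containing $\bG$ cancel. With $s=T-t$,
\[
G'(t)=p\,\E\big[\xi^{p-1}A_t(v_s)\big]+\tbinom p2\,\E\big[\xi^{p-2}\big(|\zeta+B_t(v_s)|^2-\lambda^2|\zeta|^2\big)\big].
\]
Now $\xi^{p-2}\ge0$, and because $\lambda>1$, Young's inequality removes $\zeta$:
\begin{equation}\label{eq:young}
|\zeta+B|^2-\lambda^2|\zeta|^2\le\frac{\lambda^2}{\lambda^2-1}\,|B|^2\qquad\text{for all }\zeta,B\in\R^d.
\end{equation}
Lemma \ref{lem:forcing}, applied conditionally on $\beta$, and Eq.\ \ref{eq:vbound} give $\|A_t(v_s)\|_p+\|B_t(v_s)\|_p\lesssim\delta(t)$.
By H\"older's inequality,
\[
G'\lesssim\delta\,G^{1-1/p}+\delta^2\,G^{1-2/p}.
\]
The function $H=(G+\eps^p)^{2/p}$ therefore satisfies $H'\lesssim\delta H^{1/2}+\delta^2\lesssim H+\delta^2$ and $H(0)=\eps^2$.
Gr\"onwall's lemma gives
\[
\|\Delta_T(\varphi)\|_p^2\le H(T)\lesssim\eps^2+\int_0^T\delta(t)^2\,dt\lesssim\eps^2.\qedhere
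\]
\end{proof}

\begin{remark}
With $\lambda=1$, the left side of Eq.\ \ref{eq:young} would be $2\zeta\cdot B+|B|^2$.
The variable $\zeta$ tests the error against a derivative of $v$, and $G$ does not control it.
This is the reason for amplifying the noise.
\end{remark}

It remains to normalize and to return to the measure $\Q$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The definitions give
\[
\pi^{\eps,x}_T(\varphi)-\pi^0_T(\varphi)=\frac{\Delta_T(\varphi)-\pi^0_T(\varphi)\Delta_T(1)}{\rho^\eps_T(1)},\qquad|\pi^0_T(\varphi)|\le|\varphi|_{0,\infty}.
\]
Since $d\Q=D_T\,d\PP$, H\"older's inequality yields
\[
\E_\Q\big|\pi^{\eps,x}_T(\varphi)-\pi^0_T(\varphi)\big|^p
\le\|D_T\|_4\,\big\|\rho^\eps_T(1)^{-p}\big\|_4\,\big(\|\Delta_T(\varphi)\|_{2p}+|\varphi|_{0,\infty}\|\Delta_T(1)\|_{2p}\big)^p.
\]
By Jensen's inequality $\E[\rho^\eps_T(1)^{-4p}]\le\E[D_T^{-4p}]$, so Lemma \ref{lem:mom} bounds the first two factors.
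Lemma \ref{lem:error}, applied to $\varphi$ and to $1$, bounds the third. This proves Eq.\ \ref{eq:main}.

Finally, choose $\varphi_i\in C^\infty_c(\R^m)$ with $|\varphi_i|_{4,\infty}\le1$ whose linear span is dense in $C_0(\R^m)$, and set
\[
\mathsf d(\nu,\nu')=\sum_{i\ge1}2^{-i}\,|\nu(\varphi_i)-\nu'(\varphi_i)|.
\]
On probability measures this metric generates the vague topology, which coincides there with the weak topology.
Summing Eq.\ \ref{eq:main} with $p=1$ over the $\varphi_i$ gives $\E_\Q\,\mathsf d(\pi^{\eps,x}_T,\pi^0_T)\lesssim\eps$.
\end{proof}

\begin{thebibliography}{BNP20b}
\small

\bibitem[BB86]{BB86}
A. Bensoussan and G. L. Blankenship. Nonlinear filtering with homogenization. \emph{Stochastics} 17 (1986), 67--90.

\bibitem[BC09]{BC09}
A. Bain and D. Crisan. \emph{Fundamentals of Stochastic Filtering}. Springer, 2009.

\bibitem[BNP20a]{BNP20a}
R. Beeson, N. S. Namachchivaya and N. Perkowski. Approximation of the filter equation for multiple timescale, correlated, nonlinear systems. arXiv:2010.16401 (2020).

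\bibitem[BNP20b]{BNP20b}
R. Beeson, N. S. Namachchivaya and N. Perkowski. Quantitative convergence of the filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise. arXiv:2011.12801 (2020).

\bibitem[EK86]{EK86}
S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Fri75]{Fri75}
A. Friedman. \emph{Stochastic Differential Equations and Applications}, Vol.\ 1. Academic Press, 1975.

\bibitem[GGK15]{GGK15}
M. Gerencs\'er, I. Gy\"ongy and N. Krylov. On the solvability of degenerate stochastic partial differential equations in Sobolev spaces. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 3 (2015), 52--83. arXiv:1404.4401.

\bibitem[Haj85]{Haj85}
B. Hajek. Mean stochastic comparison of diffusions. \emph{Z. Wahrsch. Verw. Gebiete} 68 (1985), 315--329.

\bibitem[Ich04]{Ich04}
N. Ichihara. Homogenization problem for stochastic partial differential equations of Zakai type. \emph{Stoch. Stoch. Rep.} 76 (2004), 243--266.

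\bibitem[Imk+13]{Imk13}
P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong. Dimensional reduction in nonlinear filtering: a homogenization approach. \emph{Ann. Appl. Probab.} 23 (2013), 2290--2326.

\bibitem[KLS97]{KLS97}
M. L. Kleptsina, R. Sh. Liptser and A. P. Serebrovski. Nonlinear filtering problem with contamination. \emph{Ann. Appl. Probab.} 7 (1997), 917--934.

\bibitem[KMP06]{KMP06}
T. Klein, Y. Ma and N. Privault. Convex concentration inequalities and forward-backward stochastic calculus. \emph{Electron. J. Probab.} 11 (2006), 486--512.

\bibitem[Kus90]{Kus90}
H. J. Kushner. \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}. Birkh\"auser, 1990.

\bibitem[PP94]{PP94}
\'E. Pardoux and S. Peng. Backward doubly stochastic differential equations and systems of quasilinear SPDEs. \emph{Probab. Theory Related Fields} 98 (1994), 209--227.

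\bibitem[PSN10]{PSN10}
J. H. Park, R. B. Sowers and N. S. Namachchivaya. Dimensional reduction in nonlinear filtering. \emph{Nonlinearity} 23 (2010), 305--324.

\bibitem[PV03]{PV03}
\'E. Pardoux and A. Yu. Veretennikov. On Poisson equation and diffusion approximation 2. \emph{Ann. Probab.} 31 (2003), 1166--1192.

\bibitem[Qia19]{Qia19}
H. Qiao. Convergence of nonlinear filterings for multiscale systems with correlated L\'evy noises. arXiv:1910.09265 (2019).

\bibitem[Str08]{Str08}
D. W. Stroock. \emph{Partial Differential Equations for Probabilists}. Cambridge University Press, 2008.

\end{thebibliography}
\end{document}
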